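# Block preconditioned iterative methods for monotone nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study block preconditioned steepest descent and conjugate gradient methods for the $k$ smallest eigenvalues of a symmetric matrix problem $A(\lambda)u=\lambda B(\lambda)u$ with monotone dependence on $\lambda$. The preconditioner is spectrally equivalent to $A$, and the derivative of $A(\lambda)/\lambda-B(\lambda)$ with respect to $1/\lambda$ is bounded and Lipschitz continuous relative to the preconditioner. We prove that, once the largest Ritz value $\mu_k$ is below $\lambda_{k+1}$, every step multiplies the error $\sum_{i\le k}\ln(\mu_i/\lambda_i)$ by at most $1-c(1-\mu_k/\lambda_{k+1})$. The constant $c>0$ does not depend on the grid, the block size, or the distances between the wanted eigenvalues, and the nonlinearity need not be small. The proof rests on a two-sided residual estimate of the error. If the derivative is only bounded, the result holds with a constant exponentially small in $k$, and an example shows that this loss is unavoidable. In both cases the asymptotic convergence factor does not exceed the known factor of steepest descent for linear problems.

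**Key Words** nonlinear eigenvalue problem, block iterative method, preconditioning, cluster robustness, Ritz value, a posteriori error estimate

**AMS(MOS) subject classification** 65F15, 65F50, 65N25, 47A56

## 1 Introduction

Finite element models of vibrating structures lead to eigenvalue problems $Au=\lambda Bu$ with large, sparse, ill-conditioned matrices. One usually needs a group of the lowest eigenvalues $\lambda_1\le\dots\le\lambda_k$, and some of them may be very close. Block preconditioned methods are designed for this task. They enlarge a $k$-dimensional subspace by the preconditioned residuals of its Ritz vectors and extract the next subspace by the Rayleigh–Ritz method [4].

Two kinds of estimates are known for linear problems. The estimates for a single Ritz value in [5], [11] deteriorate as $\lambda_i$ approaches $\lambda_{i+1}$. *Cluster robust* estimates [2], [12], [18] involve only the distance to the unwanted part of the spectrum, and so explain the advantage of iterating a block.

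For a structure with elastically attached loads the problem becomes $A(\lambda)u=\lambda B(\lambda)u$, with monotone dependence on $\lambda$. Solov′ëv [15] constructed preconditioned methods for its smallest eigenvalue and proved their convergence from initial values below $\lambda_2$. His experiments indicate that they are as efficient as their linear prototypes. The factor in his error estimate, however, is a linear factor plus a term proportional to the Lipschitz constants of $A$ and $B$, so it guarantees contraction only for a weak nonlinearity.

Block methods for nonlinear problems appear in [14], [9], [16]. The rate estimates for locally optimal methods in [9], [1] are asymptotic and concern one vector. We know of no nonasymptotic cluster robust estimate for general monotone problems. The linear proofs use the orthogonality of the eigenvectors and the fact that the sum of the Ritz values is the trace of a projected pencil. Both properties are lost here.

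In the present paper we obtain such an estimate. Let $\mu_1\le\dots\le\mu_k$ be the Ritz values of a subspace, and let $\rho$ be the computable measure (2) of its residuals. Under conditions (a)–(e) of Section 2, and for $\mu_k<\lambda_{k+1}$, we prove

$$c\,\rho\le\sum_{i=1}^k\ln\frac{\mu_i}{\lambda_i}\le\frac{\rho}{c\,(1-\mu_k/\lambda_{k+1})}.$$

Here $c$ depends only on the quality of the preconditioner and on two bounds for the nonlinearity. It follows that each step of the block steepest descent or conjugate gradient method removes a fraction of the error proportional to $1-\mu_k/\lambda_{k+1}$. For the model problem of [15], the constant is the same for all grids and all block sizes.

Without the smoothness condition (e), that is, for Lipschitz coefficients as in [15], the same results hold with a constant exponentially small in $k$. We show that an exponential loss does occur. It is transient: under (a)–(d) alone, the asymptotic factor is bounded by the one known for linear problems.

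Several tools have predecessors. Lemma 3 is classical, see [6]. Lemma 4 is a quantitative form of the usual proof that eigenvectors are independent, see [7, Lemma 2.10]. The smooth cases of Lemmata 5 and 6 are counterparts of the factorization theorem of Markus and Matsaev [10], which assumes more smoothness; we prove them directly to control the constants. Lemma 11 starts from the idea behind the Temple–Lehmann bounds [8], and Theorem 15 uses Samokish's linearization [13]. For two-sided estimates of sums of eigenvalue errors in linear problems, see [3].

Section 2 states the problem. Sections 3 and 4 contain the tools, and Section 5 describes the methods. The residual estimate is proved in Section 6 and the convergence theorems in Section 7. Section 8 gives two examples.

## 2 Formulation of the problem

Let $H$ be a real Euclidean space of dimension $N$. We write $S[x]=(Sx,x)$, order symmetric matrices by their quadratic forms, and denote the Frobenius norm by $\|\cdot\|_F$.

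Let $\Lambda=[\alpha,\infty)$, $\alpha>0$. The matrices $A(\mu)$ and $B(\mu)$, $\mu\in\Lambda$, are symmetric, positive definite and locally Lipschitz in $\mu$. The preconditioner $C$ is symmetric and positive definite. Put

$$L(\mu)=A(\mu)-\mu B(\mu),\qquad D(\mu)=A(\mu)+\mu\bigl(\mu B'(\mu)-A'(\mu)\bigr).$$

Thus $D$ is the derivative of $L(\mu)/\mu$ with respect to $1/\mu$, and $D=A$ for a linear problem. Throughout we assume:

(a) $\delta C\le A(\mu)\le C$ for some $\delta\in(0,1]$;

(b) $A'(\mu)\le\mu B'(\mu)$ almost everywhere;

(c) $L(\alpha)>0$, and $L(\mu)<0$ for some $\mu\in\Lambda$;

(d) $D(\mu)\le\kappa_1C$ almost everywhere, where $\kappa_1\ge1$.

Condition (b) holds, for example, if $A$ is nonincreasing and $B$ is nondecreasing. The next condition is assumed only where stated:

(e) $\pm(D(\mu)-D(\eta))\le\kappa_2\,|\alpha/\mu-\alpha/\eta|\,C$ for $\mu,\eta\in\Lambda$.

We seek $\lambda\in\Lambda$ and $u\ne0$ such that

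$$A(\lambda)u=\lambda B(\lambda)u.\tag{1}$$

By Lemma 3 below, problem (1) has $N$ eigenvalues $\lambda_1\le\dots\le\lambda_N$. Likewise, a $k$-dimensional subspace $X$ has $k$ Ritz values $\mu_1\le\dots\le\mu_k$, with $\mu_i\ge\lambda_i$. It has a basis of Ritz vectors $v_i$, defined by $L(\mu_i)v_i\perp X$ (Lemma 5). With $w_i=C^{-1}L(\mu_i)v_i$, we define the error and the residual measure of $X$ by

$$E(X)=\sum_{i=1}^k\ln\frac{\mu_i}{\lambda_i},\qquad
\rho(X)=\ln\frac{\det\bigl((Cv_i,v_j)+(Cw_i,w_j)\bigr)}{\det\bigl((Cv_i,v_j)\bigr)}.\tag{2}$$

For $k<N$ we also put $\gamma(X)=1-\mu_k/\lambda_{k+1}$.

**Remark 1** It is enough to have the coefficients on a segment $[\alpha,\beta]$ containing $\lambda_{k+1}$ and the initial Ritz values. For $\mu>\beta$ one freezes $A$ and $B$. To preserve (e), one takes instead $B(\mu)=B(\beta)+(1/\beta-1/\mu)(D(\beta)-A(\beta))$.

**Remark 2** In [15], monotonicity means that $A(\mu)[v]/B(\mu)[v]$ is nonincreasing for each $v\neq0$. For Lipschitz coefficients on a segment, this reduces to (b) after multiplication of $A$ and $B$ by a positive scalar function. The eigenpairs, Ritz pairs and methods of Section 5 are unchanged. The new $\delta$ and $\kappa_1$ depend only on the segment, the old $\delta$, and the Lipschitz constants relative to $C$.

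**Proof** Let $\pm A'\le\ell A$. Monotonicity of the quotient gives

$$(A'-\mu B')[v]\le\frac{A'[v]}{A[v]}\,L[v]\le\ell\,|L[v]|.$$

Yuan's lemma [17] says that if $\max(S_1[v],S_2[v])\ge0$ for all $v$, then a convex combination of $S_1$ and $S_2$ is nonnegative. Hence $A'-\mu B'\le\vartheta L$ for some $\vartheta(\mu)\in[-\ell,\ell]$, and the least such $\vartheta$ is measurable. Multiply $A$ and $B$ by $\exp(-\int\vartheta)$ and rescale $C$. □

In the proofs we take $C=I$ and $\alpha=1$, which is achieved by a congruence and a scaling of $\mu$. Put $t=-1/\mu$ and $T(t)=-L(\mu)/\mu$. Then $T'(t)=D(\mu)$, so $T$ extends to $[-1,0]$, and

$$\delta I\le T'\le\kappa_1I,\qquad T(-1)<0<T(0),\qquad L'\le-B<0,\qquad L(1)<I.$$

## 3 Eigenvalues and eigenvectors of increasing matrix functions

A Lipschitz symmetric matrix function $S$ on $[-1,0]$ is called *admissible* if $mI\le S'\le MI$, where $0<m\le1\le M$. It is called *smooth* if also $\|S'(t)-S'(s)\|\le\kappa|t-s|$. We continue $S$ affinely to $\mathbb R$, keeping these properties. They are also preserved by compression to a subspace and by addition of a constant symmetric matrix.

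An eigenpair of $S$ is a solution of $S(t)u=0$, $u\neq0$. A *normalized system* consists of unit eigenvectors, those with equal eigenvalues being orthogonal.

The notation $a\lesssim b$ means $a\le\Gamma b$, where $\Gamma$ has one of two forms.

- In general, $\Gamma=\Gamma_0^k$ with $\Gamma_0$ depending only on $m$ and $M$.
- For smooth functions, $\Gamma$ depends only on $m$, $M$ and $\kappa$.

We write $a\asymp b$ if $a\lesssim b\lesssim a$. In all applications, $m$ and $M$ are determined by $\delta$ and $\kappa_1$, and under (e) all functions are smooth with $\kappa=\kappa_2$.

**Lemma 3** *Let $S$ be admissible, and let $\nu_1(t)\ge\nu_2(t)\ge\dots$ be the eigenvalues of the matrix $S(t)$. Each $\nu_i$ has difference quotients in $[m,M]$ and a unique zero $t_i$. The numbers $t_1\le t_2\le\dots$ are the eigenvalues of $S$, with multiplicities. Moreover, $t_i\le t$ if and only if $S(t)\ge0$ on some $i$-dimensional subspace.*

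**Proof** Apply the Courant–Fischer principle to $S(t)$. □

In particular, $t_i$ cannot decrease when $S$ is made smaller or is compressed to a subspace.

**Lemma 4** *Let $S$ be a Lipschitz symmetric matrix function on $[a,b]$. Suppose that $t_i\in[a,b]$ and $(S(t_i)x_i,x_j)=0$ for all $i,j$. Put $x=\sum x_i$, $r=\sum S(t_i)x_i$ and $f(t)=\sum_{t_i\le t}x_i$. Then, for every $y$,*

$$\begin{aligned}
S(b)(x+y)&=S(a)y+r+\int_a^bS'(t)(f(t)+y)\,dt,\\
S(b)[x+y]&=S(a)[y]+2(r,y)+\int_a^bS'(t)[f(t)+y]\,dt.
\end{aligned}\tag{3}$$

*In particular,*

$$S(b)[x]=\int_a^bS'(t)[f(t)]\,dt,\qquad -S(a)[x]=\int_a^bS'(t)[x-f(t)]\,dt.\tag{4}$$

**Proof** Differentiate $S(t)(f(t)+y)$ and $S(t)[f(t)+y]$ between the points $t_i$. The addition of $x_i$ at $t_i$ produces the jumps $S(t_i)x_i$ and $2(S(t_i)x_i,y)$. For (4), take $y=0$ and $y=-x$. □

**Lemma 5** *Let $u_i$ be a normalized system of at most $k+1$ eigenvectors of an admissible function, with eigenvalues in $[-1,0]$. Then $\|\sum c_iu_i\|^2\asymp\sum c_i^2$.*

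**Proof** Group the terms with equal eigenvalues. We obtain $x=x_1+\dots+x_p$ with eigenvalues $t_1<\dots<t_p$, and must show $\|x\|^2\asymp\sum\|x_i\|^2$. Let $p>1$ and $\ell=t_p-t_1$. By (4),

$$\frac\ell2\|x\|^2\le\int_{t_1}^{t_p}\bigl(\|f\|^2+\|x-f\|^2\bigr)dt\le\frac Mm\,\ell\,\|x\|^2.\tag{5}$$

*General case.* Since $\sum_{i=1}^{p-1}2^{-\min(i,p-i)}<2$, there is an $i$ with $t_{i+1}-t_i\ge2^{-q-1}\ell$, where $q=\min(i,p-i)$. By (5), the vectors $x_1+\dots+x_i$ and $x_{i+1}+\dots+x_p$ have squared norms at most $(4M/m)^q\|x\|^2$. Each has at most $p-q$ terms, so induction gives $\|x_j\|^2\le(4M/m)^{p-1}\|x\|^2$ for all $j$. Also $\|x\|^2\le p\sum\|x_i\|^2$.

*Smooth case.* Put $g_h(s)=f(s+h)-f(s)$ and

$$\Phi(h)=\int_{\mathbb R}\bigl(S(s+h)-S(s)\bigr)[g_h(s)]\,ds.$$

Apply both identities (4) to $g_h(s)$ on $[s,s+h]$, add them, and integrate in $s$. This gives

$$\Phi(h)=\int_0^h\!\int_{\mathbb R}\bigl(S'(s)+S'(s+\tau)\bigr)[g_\tau(s)]\,ds\,d\tau.$$

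The matrix $h(S'(s)+S'(s+h))-2(S(s+h)-S(s))$ has norm at most $\kappa h^2$, and

$$mh\int\|g_h\|^2\le\Phi(h)\le Mh\int\|g_h\|^2.$$

Hence $|h\Phi'-2\Phi|\le\kappa h\Phi/m$. So the values of $\Phi(h)/h^2$ on $(0,1]$ differ by a factor of at most $e^{\kappa/m}$. For small $h$ we have $\int\|g_h\|^2=h\sum\|x_i\|^2$. For $h=\ell$ this integral is the one in (5). □

We shall often use the following fact. Let $\Pi$ be the orthogonal projector onto the span of vectors $z_i$, and let $F$ be a linear map. Then

$$\Bigl\|\sum c_iz_i\Bigr\|^2\lesssim\sum c_i^2\ \text{ for all }c_i\quad\Longrightarrow\quad\sum\|Fz_i\|^2\lesssim\|F\Pi\|_F^2,\tag{6}$$

and the same holds with both inequalities reversed. Indeed, $\sum z_iz_i^\top$ and the Gram matrix have the same nonzero eigenvalues.

**Lemma 6** *Let $u_i$ be a normalized system of at most $k$ eigenvectors of an admissible function $S$, with eigenvalues $-1\le t_i<b\le0$. Put $d_i=b-t_i$ and $x=\sum c_iu_i$. Then*

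$$S(b)[x]\asymp\sum d_ic_i^2,\qquad\|S(b)x\|^2\asymp\sum d_i^2c_i^2.$$

**Proof** The first relation follows from (4) and Lemma 5 applied to $f(t)$.

Next, $S(b)x=\sum F(t_i)\,d_ic_iu_i$, where $F(t)=(S(b)-S(t))/(b-t)$ and $\|F\|\le M$. In the general case, the upper bound follows from the Cauchy–Schwarz inequality. In the smooth case $F$ is $\kappa$-Lipschitz. With the $t_i$ in increasing order, summation by parts gives

$$\|S(b)x\|\le(M+\kappa)\max_q\Bigl\|\sum_{i\le q}d_ic_iu_i\Bigr\|,$$

and Lemma 5 applies.

For the lower bound we may compress $S$ to the span of the $u_i$. Then $S(b)>0$. Define $Zu_i=t_iu_i$. For a unit vector $w$, put

$$g(t)=\tfrac m2(t-Z)^\top w,\qquad z=S(b)^{-1}g(b),\qquad
\hat S(t)=\begin{pmatrix}S(t)&g(t)\\ g(t)^\top&m(t-b)+(g(b),z)\end{pmatrix}.$$

The function $\hat S$ is admissible with constants $m/2$ and $M+m/2$, and it is smooth if $S$ is. It has the eigenvectors $(u_i,0)$ at $t_i$ and $(-z,1)$ at $b$. Lemma 5, applied to $(0,1)=(z,0)+(-z,1)$, gives $\|z\|\lesssim1$. Thus $\|S(b)^{-1}(b-Z)^\top\|\lesssim1$. By transposition, $\|(b-Z)x\|\lesssim\|S(b)x\|$, and Lemma 5 completes the proof. □

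## 4 Auxiliary results

**Lemma 7** *Let $S_s(t)=S(t)+F_0(s)+tF_1(s)$, where $F_0$ and $F_1$ are continuously differentiable and all $S_s$ are admissible with the same constants. The eigenvalues $t_i(s)$ are locally Lipschitz. For almost every $s$ there are a normalized system of eigenvectors $u_i$ of $S_s$ and numbers $\omega_i\in[m,M]$ such that*

$$t_i'(s)=-\omega_i^{-1}\,(\partial_sS_s)(t_i)[u_i].$$

**Proof** Let $\nu_i(s,t)$ be the $i$-th largest eigenvalue of the matrix $S_s(t)$. By Lemma 3,

$$t_i(s+\epsilon)-t_i(s)=-\nu_i(s+\epsilon,t_i(s))/\omega\quad\text{with }\omega\in[m,M].$$

This gives the Lipschitz property. First-order perturbation theory for the zero eigenvalue of the symmetric matrix $S_s(t_i)$ gives $\nu_i(s+\epsilon,t_i(s))=\epsilon\,(\partial_sS_s)(t_i)[u_i]+o(\epsilon)$ as $\epsilon\downarrow0$. Here the $u_i$ form an orthonormal basis of the kernel in which the form $\partial_sS_s(t_i)$ is diagonal. □

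**Lemma 8** *Let $S$ be admissible, $W\ge0$ and $S_s(t)=S(t)+stW$. Suppose that the $k$ smallest eigenvalues $t_i(s)$ lie in $[-1,0)$ for all $s\ge0$. Put $G_s=(I+sW)^{-1/2}$. Then, for almost every $s\ge0$,*

$$-\frac d{ds}\sum_{i=1}^k\ln|t_i(s)|\asymp\|W^{1/2}G_s\Pi_s\|_F^2,\tag{7}$$

*where $\Pi_s$ projects orthogonally onto the span of $k$ independent eigenvectors of $G_sS_sG_s$ belonging to these eigenvalues. Consequently,*

$$\sum_{i=1}^k\ln\frac{t_i(0)}{t_i(1)}\lesssim\ln\det(I+W),\tag{8}$$

*and the two sides are equivalent if $k$ is the dimension of the space.*

**Proof** Since $m\le1\le M$, the function $G_sS_sG_s$ is admissible, or smooth, with the constants of $S$. Apply Lemma 7 to $G_sS_{s'}G_s$ for $s'$ near $s$. It gives $-t_i'/t_i\asymp W[G_su_i]$, and (7) follows from Lemma 5 and (6). To obtain (8), integrate $\|W^{1/2}G_s\|_F^2=\operatorname{tr}W(I+sW)^{-1}$ over $[0,1]$. □

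Now let $X$ be a $k$-dimensional subspace with a normalized system of Ritz vectors $v_i$. Denote the orthogonal projectors onto $X$ and $X^\perp$ by $P$ and $Q$. Define maps $R,R_0:X\to X^\perp$ by

$$Rv_i=L(\mu_i)v_i,\qquad R_0v_i=T(-1/\mu_i)v_i=-Rv_i/\mu_i,$$

and extend them by zero on $X^\perp$. If $\sigma_1\ge\dots\ge\sigma_k$ are the singular values of $R$ on $X$, then

$$\rho(X)=\sum_{j=1}^k\ln(1+\sigma_j^2).$$

**Lemma 9** *Let $x\in X_i=\operatorname{span}\{v_1,\dots,v_i\}$, $x'=x-Rx$ and $L=L(\mu_i)$. Then $L<I$ and*

$$L[x']+\|Rx\|^2+(I-L)^{-1}[Lx']\le0.$$

**Proof** Put $y=-Rx$ and $\Omega=I-L(1)>0$. Then $I-L=\Omega+\int_1^{\mu_i}(-L')\,d\mu>0$. Formulae (3) on $[1,\mu_i]$ give

$$-Lx'=\Omega y+\int(-L')(f+y)\,d\mu,\qquad -L[x']-\|y\|^2=\Omega[y]+\int(-L')[f+y]\,d\mu.$$

By the Cauchy–Schwarz inequality, $(Lx',z)^2\le(-L[x']-\|y\|^2)\,(I-L)[z]$ for all $z$. Maximize over $z$. □

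The subspace $(I-R)X_i$ has dimension $i$, because $P(I-R)x=x$.

## 5 Block preconditioned iterative methods

**Method 1.** BPSDM: Block Preconditioned Steepest Descent Method.

(1) *Choose a $k$-dimensional subspace $X^0$, $k<N$, and find its Ritz pairs $(\mu_i^0,v_i^0)$.*

(2) *For $n=0,1,\dots$, do:*

(2a) *Form $w_i^n=C^{-1}L(\mu_i^n)v_i^n$ and $Y^n=X^n+\operatorname{span}\{w_1^n,\dots,w_k^n\}$.*

(2b) *Find the $k$ smallest Ritz values $\mu_i^{n+1}$ of $Y^n$ and independent Ritz vectors $v_i^{n+1}$. Let $X^{n+1}$ be their span.*

**Method 2.** BPCGM: Block Preconditioned Conjugate Gradient Method.

*Proceed as in Method 1, but add $X^{n-1}$ to $Y^n$ for $n\ge1$.*

Step (2b) is a nonlinear problem of order at most $3k$, and we assume that it is solved exactly. The parameter is not frozen in this step, unlike in [15]. Method 2 is the nonlinear version of LOBPCG [4], [9], [16].

Our results hold for any choice of $Y^n$ containing the subspace in (2a). Hence they also apply to the first $j$ Ritz pairs, for each $j\le k$.

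## 6 Residual estimates

**Lemma 10** *Every $k$-dimensional subspace $X$ satisfies $\rho(X)\lesssim E(X)$.*

**Proof** *Small singular values.* Put $X'=(I-R)X$. By Lemma 9, $L(\mu_i)+Q\le0$ on $(I-R)X_i$. So the Ritz values of $L+Q$ on $X'$ are at most $\mu_i$, while those of $L$ are at least $\lambda_i$. Apply Lemma 8 to the compressions of $T$ and $W=Q$ to $X'$. The compression of $Q$ has the eigenvalues $\sigma_j^2/(1+\sigma_j^2)$. Therefore

$$E(X)\gtrsim\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.\tag{9}$$

*Large singular values.* Put $K=T(0)>0$, and let $K_X$ be its compression to $X$. The matrix $\tilde K=KK_X^{-1}PK$ has rank $k$, coincides with $K$ on $X$, and satisfies $0\le\tilde K\le K$. Its range is the graph of $Z=QKK_X^{-1}:X\to X^\perp$. Let $\zeta_1\ge\dots\ge\zeta_k$ be the singular values of $Z$. Consider

$$S_s(t)=T(t)-K+\tilde K+stQ,\qquad s\ge0.$$

We have $S_s\le T$ on $[-1,0]$, and the two functions have the same compression to $X$. Hence $-1/\lambda_i\le t_i(s)\le-1/\mu_i$, and (7) gives

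$$E(X)\gtrsim\int_0^\infty\|Q\Pi_s\|_F^2\,\frac{ds}{1+s}.\tag{10}$$

Apply Lemma 6 with $b=0$ to $G_sS_sG_s$ and to its compression to the range of $\Pi_s$. We obtain a constant $1\le\Gamma\lesssim1$ such that $\|z\|\le\Gamma\|\Pi_sz\|$ whenever $z=G_s\tilde KG_su$ and $u=\Pi_su$. These $z$ form a $k$-dimensional space. So they fill the range of $G_s\tilde KG_s$, which is the graph of $Z/\sqrt{1+s}$.

Let $p(s)$ be the number of $\zeta_j$ exceeding $2\Gamma\sqrt{1+s}$. On a $p(s)$-dimensional subspace of the graph, $\|Pz\|\le\|z\|/(2\Gamma)$, and therefore $\|\Pi_sQz\|\ge\|z\|/(2\Gamma)$. Thus $\|Q\Pi_s\|_F^2\ge p(s)/(4\Gamma^2)$. With $\ln^+=\max(\ln,0)$, inequality (10) yields

$$E(X)\gtrsim\sum_j\ln^+\frac{\zeta_j}{2\Gamma}.\tag{11}$$

It remains to compare $R$ with $Z$. For $x=\sum c_iv_i$, put $z=\sum c_i\mu_iv_i$ and $\Psi x=(K-R_0)z=Kz+Rx$. The $v_i$ are eigenvectors of $T-R_0-R_0^\top$, so Lemma 6 with $b=0$ and Lemma 5 give $\|\Psi\|\lesssim1$. Since $P\Psi x=K_Xz$, we have $R=Q\Psi-ZP\Psi$ on $X$. Hence $\sigma_j\le\|\Psi\|(1+\zeta_j)$. Treating $\sigma_j\le1$ and $\sigma_j>1$ separately, we get

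$$\ln(1+\sigma_j^2)\lesssim\frac{\sigma_j^2}{1+\sigma_j^2}+\ln^+\frac{\zeta_j}{2\Gamma}.$$

Now sum over $j$ and use (9) and (11). □

**Lemma 11** *If $\gamma(X)>0$, then $E(X)\lesssim\|R\|_F^2/\gamma(X)$.*

**Proof** We deform the problem into one for which the Ritz pairs are exact. Put $b=-1/\lambda_{k+1}$ and $s_i=-1/\mu_i<b$. Let now $K_X>0$ be the compression of $K=T(b)$ to $X$. Define maps from $X$ to $H$ by

$$\Xi=KK_X^{-1/2},\qquad F=R_0K_X^{-1/2},\qquad\Xi_s=\Xi-sF,\quad0\le s\le1.$$

Note that $P\Xi_s=K_X^{1/2}$. The matrix $K$ has at most $k$ positive eigenvalues, so its Schur complement with respect to $X$ is nonpositive. This means that $K\le\Xi\Xi^\top$. Consider

$$T_s(t)=T(t)-K+\Xi_s\Xi_s^\top+\tfrac\delta2\,s\,(b-t)Q.$$

These functions are admissible with $m=\delta/2$. Since $T_s(b)$ is nonnegative of rank $k$, each has exactly $k$ eigenvalues $t_i(s)<b$.

From $T_0\ge T$ we get $t_i(0)\le-1/\lambda_i$. Also $\Xi_1\Xi_1^\top v_i=(K-R_0)v_i$, so $T_1(s_i)v_i=0$ and $t_i(1)=s_i$. Therefore

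$$E(X)\le\Phi(0)-\Phi(1),\qquad\text{where }\ \Phi(s)=\sum_{i=1}^k\ln\min\{|t_i(s)|,1\}.$$

Take $u_i$ from Lemma 7, and put $a_i=\Xi_s^\top u_i$ and $d_i=b-t_i$. The range of $F$ lies in $X^\perp$, so

$$(\partial_sT_s)(t_i)[u_i]=-2(Fa_i,Qu_i)+\tfrac\delta2d_i\|Qu_i\|^2\ge-\frac{2\|Fa_i\|^2}{\delta d_i}.$$

Hence, for almost every $s$,

$$-\Phi'(s)\le\frac4{\delta^2}\sum_{t_i>-1}\frac{\|Fa_i\|^2}{d_i|t_i|}.\tag{12}$$

Put $J=|b|I+K_X$ on $X$. Let $u=\sum c_iu_i$, summed over the indices in (12), and let $a=\sum c_ia_i$. Since $|t_i|=|b|+d_i$, Lemma 6 gives

$$J[a]=|b|\,\|a\|^2+\|P\Xi_sa\|^2\le|b|\,T_s(b)[u]+\|T_s(b)u\|^2\lesssim\sum c_i^2d_i|t_i|.$$

By (6) and (12), $-\Phi'(s)\lesssim\|FJ^{-1/2}\|_F^2=\|R_0(K_XJ)^{-1/2}\|_F^2$.

Finally, Lemma 6 for the compression of $T$ to $X$ gives

$$(K_XJ)\Bigl[\sum c_iv_i\Bigr]\gtrsim\sum c_i^2(b-s_i)|s_i|.$$

Using (6) in both directions, we obtain

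$$E(X)\lesssim\sum_i\frac{\|R_0v_i\|^2}{(b-s_i)|s_i|}=\sum_i\frac{\|Rv_i\|^2}{1-\mu_i/\lambda_{k+1}}\lesssim\frac{\|R\|_F^2}{\gamma(X)}.\qquad\square$$

**Theorem 12** *Let (a)–(e) hold. There is $c>0$, depending only on $\delta,\kappa_1,\kappa_2$, such that every $k$-dimensional subspace $X$ satisfies $c\rho(X)\le E(X)$. If $k<N$ and $\mu_k<\lambda_{k+1}$, then also*

$$E(X)\le\frac{\rho(X)}{c\,\gamma(X)}.$$

*Under (a)–(d) alone, the same holds with $c=c_0^k$, where $c_0>0$ depends only on $\delta$ and $\kappa_1$.*

**Proof** The first inequality is Lemma 10. For the second, put $W=RR^\top$ and replace $A$ and $C=I$ by $A+W$ and $I+W$. Conditions (a)–(e) persist with the same constants. Since $W$ vanishes on $X$, the Ritz pairs and the vectors $L(\mu_i)v_i$ do not change.

The new eigenvalues satisfy $\tilde\lambda_i\ge\lambda_i$, so the gap does not decrease. By (8),

$$\sum_{i\le k}\ln(\tilde\lambda_i/\lambda_i)\lesssim\ln\det(I+W)=\rho(X).$$

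After normalization of the new preconditioner, the residual map is $(I+W)^{-1/2}R$. Its squared Frobenius norm is $\sum\sigma_j^2/(1+\sigma_j^2)\le\rho(X)$. Lemma 11 gives $\sum_{i\le k}\ln(\mu_i/\tilde\lambda_i)\lesssim\rho(X)/\gamma(X)$. Add the two estimates. □

## 7 Convergence and error estimates of the methods

Let $X^n$ be computed by BPSDM or BPCGM, and put $E_n=E(X^n)$ and $\gamma_n=\gamma(X^n)$. Since $X^n\subset Y^n$, the Ritz values do not increase. We begin with an estimate for a single Ritz value, of the type given in [5] for linear problems.

**Theorem 13** *Let (a)–(d) hold, and put $d=\delta^2/\kappa_1$. If $\lambda_j\le\mu_i^n<\lambda_{j+1}$, then*

$$\frac{\mu_i^{n+1}-\lambda_j}{\lambda_{j+1}-\mu_i^{n+1}}\le\Bigl(1-d\Bigl(1-\frac{\lambda_j}{\lambda_{j+1}}\Bigr)\Bigr)\frac{\mu_i^n-\lambda_j}{\lambda_{j+1}-\mu_i^n}.$$

**Proof** Write $\mu=\mu_i^n$, $L=L(\mu)$, $a=1/\lambda_j-1/\mu$ and $b=1/\mu-1/\lambda_{j+1}$. By Lemma 3, $L$ has no eigenvalues in $(-p,q)$, where $p=\delta\mu a$ and $q=\delta\mu b\le1$. So on the spectrum of $L$,

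$$0\le\frac{(z+p)(z-q)}{1-z}=-z-pq+(1+p)(1-q)\frac z{1-z}.$$

For $x'\in(I-R)X_i\subset Y^n$, Lemma 9 gives $\bigl(L(I-L)^{-1}\bigr)[x']\le0$. Hence $-L[x']\ge pq\|x'\|^2$, that is, $T(-1/\mu)[x']\ge(pq/\mu)\|x'\|^2$. As $T'\le\kappa_1I$, Lemma 3 yields

$$1/\mu_i^{n+1}\ge1/\mu+d\mu ab.$$

Thus the new value of $a/b$ is at most the old one multiplied by

$$\frac{1-d\mu b}{1+d\mu a}=1-\frac{d\mu(a+b)}{1+d\mu a}\le1-d\lambda_j(a+b).$$

The ratio in the theorem equals $(\lambda_j/\lambda_{j+1})\,a/b$, and the assertion follows. □

The following theorem is our main result.

**Theorem 14** *Let (a)–(e) hold and $\mu_k^0<\lambda_{k+1}$. There is $c\in(0,1)$, depending only on $\delta,\kappa_1,\kappa_2$, such that*

$$E_{n+1}\le(1-c\gamma_n)E_n,\qquad n=0,1,\dots$$

*In particular, with $\gamma=1-\lambda_k/\lambda_{k+1}$ and $n_0=\lceil(d\gamma)^{-1}\ln(\gamma/\gamma_0)\rceil$,*

$$E_n\le(1-c\gamma/2)^{n-n_0}E_0,\qquad n\ge n_0.$$

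*Under (a)–(d) alone, the same holds with $c=c_0^k$, where $c_0>0$ depends only on $\delta$ and $\kappa_1$.*

**Proof** The compression of problem (1) to $Y^n$ satisfies the same conditions, and its $k$ smallest eigenvalues are $\mu_i^{n+1}$. The error of $X^n$ in this problem is therefore $E_n-E_{n+1}$. Its residual measure is still $\rho(X^n)$, because $w_i^n\in Y^n$. Apply the first inequality of Theorem 12 in $Y^n$ and the second in $H$:

$$E_n-E_{n+1}\gtrsim\rho(X^n)\gtrsim\gamma_nE_n.$$

By Theorem 13 with $i=j=k$, we have $(\gamma-\gamma_n)/\gamma_n\le e^{-d\gamma n}\gamma/\gamma_0$. Hence $\gamma_n\ge\gamma/2$ for $n\ge n_0$. □

Asymptotically, the constants $\kappa_1$, $\kappa_2$ and the block size drop out.

**Theorem 15** *Let (a)–(d) hold and $\mu_k^0<\lambda_{k+1}$. Then*

$$\limsup_{n\to\infty}E_n^{1/n}\le\Bigl(\frac{1-\xi}{1+\xi}\Bigr)^2,\qquad\xi=\delta\Bigl(1-\frac{\lambda_k}{\lambda_{k+1}}\Bigr).$$

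This is the factor of the sharp linear estimate for steepest descent [11], in the limit $\lambda_N\to\infty$.

**Proof** Let $U$ be the span of the eigenvectors for $\lambda_1,\dots,\lambda_k$, and let $\Pi$ be the orthogonal projector onto $U$. Fix an eigenvalue $\lambda\le\lambda_k$, with eigenspace $U_\lambda$, and write $L=L(\lambda)$.

*The reduced operator.* The compression of $L$ to $U$ has kernel $U_\lambda$. So for $y\in U^\perp$ there is $z\in y+U$, unique modulo $U_\lambda$, with $Lz\perp U$. The map $\Sigma_\lambda y=Lz$ is symmetric on $U^\perp$, and $\Sigma_\lambda[y]=L[z]$. We claim that

$$\xi I\le\Sigma_\lambda\le I.\tag{13}$$

Write $z=y+z_-+z_+$, where $z_-$ and $z_+$ are combinations of eigenvectors with eigenvalues in $[1,\lambda]$ and $(\lambda,\lambda_k]$, respectively. By (4), $L[z_+]\ge0$. Hence, by (3),

$$L[z]\le L[z]+L[z_+]=L[y+z_-]\le L(1)[y]\le\|y\|^2.$$

Next expand $z$ in all eigenvectors of (1), and write $z=z'+z''$, where $z'$ contains those with eigenvalues at most $\lambda$. Then $L[z]\ge L[z]+L[z']=L[z'']$. Apply the second identity (4) to $T$ and $z''$ on $[-1/\lambda,0]$. For $t<-1/\lambda_{k+1}$ we have $z''-f(t)\in y+U$. Therefore $L[z'']\ge\delta(1-\lambda/\lambda_{k+1})\|y\|^2$, which proves (13).

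*Expansion of the residuals.* By Theorems 12 and 14, the errors and the residuals tend to zero. By Lemma 5, $X^n\to U$. So for large $n$, the subspace $X=X^n$ is the graph of a map $G:U\to U^\perp$ with small norm $\varepsilon$. The constants in $O(\cdot)$ below may depend on the problem.

The forms $L(\mu)[u+Gu]$ and $L(\mu)[u]$ on $U$ differ by $O(\varepsilon)$. Hence $\mu_i-\lambda_i=O(\varepsilon)$, and $v_i$ is within $O(\varepsilon)$ of $U_{\lambda_i}$. Thus $R=O(\varepsilon)$, and Theorem 12 gives $E(X)=O(\varepsilon^2)$.

By Lemma 5 and equality of dimensions, for a unit vector $u\in U_\lambda$ there is a combination $x=u+O(\varepsilon)$ of the $v_i$ with $\lambda_i=\lambda$. It satisfies $Rx=Lx+O(\varepsilon^2)$. Also $\Pi Rx=O(\varepsilon^2)$, because $Rx\perp X$. By the definition of $\Sigma_\lambda$, it follows that

$$(I-\Pi)x=Gu+O(\varepsilon^2),\qquad Rx=\Sigma_\lambda Gu+O(\varepsilon^2).\tag{14}$$

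Hence $\varepsilon=O(\|R\|)$, and by Theorem 12, $E(X)$ is of exact order $\varepsilon^2$.

*One step.* Mark the quantities for $X^{n+1}$ by a tilde. Since $E_{n+1}\le E_n$, we have $\tilde\varepsilon=O(\varepsilon)$. Put $\tau=2/(1+\xi)$. The vector $\tilde x-x+\tau Rx$ lies in $Y^n$ and has norm $O(\varepsilon)$, while $\tilde R\tilde x\perp Y^n$. By (14),

$$\bigl(\Sigma_\lambda\tilde Gu,\ \tilde Gu-(I-\tau\Sigma_\lambda)Gu\bigr)=O(\varepsilon^3).$$

The Cauchy–Schwarz inequality for the form $\Sigma_\lambda$, together with (13), gives

$$\Sigma_\lambda[\tilde Gu]\le\Bigl(\frac{1-\xi}{1+\xi}\Bigr)^2\Sigma_\lambda[Gu]+O(\varepsilon^3).$$

Sum over a fixed basis of $U$ consisting of eigenvectors. The sum of the $\Sigma_\lambda[Gu]$ is of exact order $\varepsilon^2$, hence of the order of $E_n$. This proves the theorem. □

## 8 Examples

Consider first the loaded string of [15, Section 8], with unit mass and stiffness. Here

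$$A(\mu)=A_0+\frac{\mu}{\mu-1}\,C_0,\qquad0\le C_0\le A_0,\qquad A_0\ge\frac{\pi^2}4B,$$

where $A_0$ and $B$ are the stiffness and mass matrices. We have $D(\mu)=A_0+(1-1/\mu)^{-2}C_0$. With $\alpha=2$ and $C=3A_0$, conditions (a)–(e) hold for $\delta=1/3$, $\kappa_1=5/3$ and $\kappa_2=8/3$. So Theorems 12 and 14 hold with one absolute constant for all grids and all $k<N$.

The second example shows that condition (e) cannot be dropped from the block size independent estimate.

**Theorem 16** *For every $k\ge2$ there are a problem satisfying (a)–(d), with $\delta=1$ and $\kappa_1=84$, and a $k$-dimensional subspace $X^0$ with $\gamma_0>0$ and $E_0>0$, such that the first step of either method gives*

$$E_1\ge\bigl(1-2\cdot10^4\cdot4^{-k}\gamma_0\bigr)E_0.$$

**Proof** Let $e_i$ be the coordinate vectors. Put $q=1/72$, $z_i=q^i$ and $K=\operatorname{diag}(z_1,\dots,z_k)$. Let $G_k=I$. For $i<k$, let $G_i$ be the identity matrix with its block in rows and columns $i,i+1$ replaced by

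$$\begin{pmatrix}5-4q&2-2q\\2-2q&1\end{pmatrix}.$$

This block has determinant at least $1$ and trace at most $6$, so $I/6\le G_i\le6I$.

Let $S(z)$ interpolate the values $S(z_i)=z_iG_i-K$ piecewise linearly, with slope $I$ outside $[z_k,z_1]$. The other slopes are $(G_i-qG_{i+1})/(1-q)$, so $I/12\le S'\le7I$. Also $S(z)=zI-K$ for $z\le z_k$.

The eigenvectors of $S$ at $z_i$ are $u_i=e_i-2e_{i+1}$ for $i<k$, and $u_k=e_k$. The vector $w=\sum_{i=1}^k2^{-i}e_i$ is orthogonal to $u_1,\dots,u_{k-1}$.

Put $h=1/100$, $t_*=-1+h$ and $z=(t-t_*)/\varepsilon$, where $\varepsilon>0$ is sufficiently small for the given $k$. On $\mathbb R^{k+2}$ define

$$T(t)=12\begin{pmatrix}\varepsilon S(z)&\varepsilon w&\varepsilon w\\ \varepsilon w^\top&\varepsilon(z-2)&0\\ \varepsilon w^\top&0&\varepsilon z-h\end{pmatrix}.$$

Then $I\le T'\le84I$ and $T(t_*)=-12h\,e_{k+2}e_{k+2}^\top+O(\varepsilon)$. Hence $-I<T(-1)<0<T(0)$. So (a)–(d) hold for $\alpha=1$, $A=C=I$ and $B(\mu)=T(-1/\mu)+I/\mu$.

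Take $X^0=\mathbb R^k$. In the variable $z$, its Ritz values are $z_k<\dots<z_1$.

At $z=2$, the matrix $T$ is nonpositive on the last two coordinates. Hence the $(k+1)$-th eigenvalue has $z\ge2$, and $\gamma_0\ge\varepsilon$. At $z=-1/20$, the principal minor in rows $1$ and $k+1$ is negative. Hence the first eigenvalue has $z<-1/20$, and $E_0\ge\varepsilon/20$.

The trial space is $Y^0=X^0+\operatorname{span}\{e_{k+1}+e_{k+2}\}$. The numbers $z_1,\dots,z_{k-1}$ remain Ritz values, one Ritz value of $Y^0$ exceeds $2$, and one is at most $z_k$. So only the smallest Ritz value of $X^0$ moves.

For $z<z_k$, the compression of $T$ to $Y^0$ is negative definite if

$$4\varepsilon\sum_{i=1}^k\frac{4^{-i}}{z_i-z}<h+2\varepsilon(1-z).$$

At $z=z_k-8\cdot4^{-k}\varepsilon/h$ the left side is $h/2+O(\varepsilon)$, so this inequality holds. The smallest Ritz value therefore moves by at most $800\cdot4^{-k}\varepsilon^2$ in the variable $t$. Consequently,

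$$E_0-E_1\le10^3\cdot4^{-k}\varepsilon^2\le2\cdot10^4\cdot4^{-k}\gamma_0E_0.\qquad\square$$

## 9 Conclusion

Under conditions (a)–(e), once the Ritz values are below $\lambda_{k+1}$, block preconditioned methods for monotone nonlinear problems converge at a rate governed by the relative gap after the block. The estimate is uniform in the grid, the block size and the clustering of the wanted eigenvalues. For merely Lipschitz coefficients it remains cluster robust, but its constant must decay exponentially with the block size. Under either hypothesis, the asymptotic factor is bounded by the linear one.

We have not optimized the constants. The estimates do not describe the acceleration of BPCGM over BPSDM, and they do not guarantee convergence to the lowest eigenvalues when $\mu_k^0\ge\lambda_{k+1}$.
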